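# What survives a bid–ask spread: robust growth under ergodicity with an autonomous factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binkert, Itkin, Mangers Bastian and Teichmann determined the growth rate an investor can guarantee from three inputs: the covariance of prices and a stochastic factor, their joint long-run density, and the factor's drift. We ask how much of this guarantee survives proportional transaction costs. We answer for any number of positive assets with integrable log-prices and an autonomous ergodic factor, with ergodicity understood as weak convergence of occupation measures. If the factor's drift is unknown, the robust growth rate is zero at every positive cost. If it is known, the rate is given exactly, at every positive cost, by a variational formula in which asset volatilities and instantaneous asset–factor correlations do not appear. We construct a long-only optimal strategy and a worst-case model. Growth is positive precisely when the half-spread is below the $\infty$-Wasserstein radius of the conditional laws of log-prices given the factor. In a pairs trading example the frictionless rate is $0.349$, while the limit for vanishing costs lies between $0.0030$ and $0.0035$.

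## 1 Introduction

We study long-run investment when asset drifts are unknown, prices are stable in distribution and trading is costly. Kardaras and Robertson [15] showed that, without costs, the covariance and long-run density of prices can guarantee growth. Itkin, Koch, Larsson and Teichmann [12] added a stochastic factor $Y$ with unknown drift and found that the optimal strategy ignores it. Binkert, Itkin, Mangers Bastian and Teichmann [3] then fixed the drift of $Y$. This shrinks the class of models from $\Pi$ to $\mathcal P$ and typically raises the robust growth rate.

The optimal strategies in these papers trade with infinite variation, so it is natural to ask which part of their growth survives a bid–ask spread. We therefore consider
$$\lambda_{\mathcal P}(\varepsilon)=\sup_H\inf_{\mathbb P\in\mathcal P}g(H;\mathbb P)\tag{1}$$
and its analogue $\lambda_\Pi(\varepsilon)$. Here $g$ is the asymptotic growth rate, and the strategy $H$ buys at $e^{\varepsilon}$ and sells at $e^{-\varepsilon}$ times the quoted price.

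In a known Black–Scholes model, small costs reduce growth only by order $\varepsilon^{2/3}$ [9]. The robust problem behaves differently. We assume that prices are positive with integrable logarithms and that the factor is autonomous and ergodic. We test ergodicity on bounded continuous functions, which enlarges the classes of [3] (Remark 2.3). For every $\varepsilon>0$ we prove that $\lambda_\Pi(\varepsilon)=0$, whereas
$$\lambda_{\mathcal P}(\varepsilon)=\sup_\phi\int\min_{\|s-x\|_\infty\le\varepsilon}G_\phi(s,y)\,p(x,y)\,dx\,dy.$$
Here $p$ is the long-run density of log-prices and factor. The function $\phi$ ranges over generating functions that are exponentially concave in prices, and $G_\phi$ is an explicit expression in $\phi$ and the factor's coefficients. Without costs, knowing the factor's drift improves robust growth. With costs, all robust growth is due to this knowledge.

The lower bound comes from a master inequality for functionally generated portfolios that has no cumulative cost term. The investor constructs a price at which all her trades take place, and this price has exactly the covariance an adversary would choose.

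Several ingredients have precedents. Functional generation is due to Fernholz [8], and concave generators enter frictionless robust growth in [13]. Covariance uncertainty without a prescribed long-run density is treated in [2], and costs in a known factor model in [19]. Costs are known to erase volatility information in superhedging [7, 10]. Master formulas with frictions appear in [11], for price impact, and in [20], where cumulative rebalancing costs are subtracted. We use shadow prices as in [5, 14], and the transform between generators and trading functions from [1, 18]. Our worst-case model relies on the occupation measure and time-change methods of Kurtz and Stockbridge [16, 17]. We know of no earlier solution of an ergodic robust growth problem with transaction costs.

Section 2 sets up the problem and Section 3 derives the answer heuristically. Section 4 gives the remaining assumptions and the trading rule. Section 5 states the results, Section 6 interprets them, Section 7 gives examples and Section 8 concludes. Proofs are in Appendix A.

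## 2 Setup

### 2.1 Admissible models

There is a numeraire with price one, and there are $d$ risky assets with prices $e^{X^1},\dots,e^{X^d}$. Thus our $X$ is the logarithm of the process called $X$ in [3]. The factor takes values in a connected open set $D\subset\mathbb R^m$. Put $F=\mathbb R^d\times D$ and $Z=(X,Y)$, and write $\|\cdot\|$ for the maximum norm.

The inputs are a covariance function $c:F\to\mathbb S^{d+m}_{++}$ with blocks $c_X,c_{XY},c_{YX},c_Y$, a probability density $p$ on $F$, and a function $b_Y:F\to\mathbb R^m$.

**Assumption 2.1.** The functions $c$ and $b_Y$ are locally Lipschitz, $p$ is continuous and positive, and $\int_F|x|\,p(x,y)\,dx\,dy<\infty$.

**Definition 2.2** (Admissible classes). The class $\Pi$ consists of the laws on $C([0,\infty);F)$, with its right-continuous canonical filtration, under which $Z$ is a semimartingale, $d[Z]_t=c(Z_t)dt$, and
$$\lim_{T\to\infty}\frac1T\int_0^Tf(Z_t)\,dt=\int_Ffp\quad\text{a.s., for every bounded continuous }f.\tag{2}$$
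The class $\mathcal P$ consists of those laws in $\Pi$ under which $N=Y-Y_0-\int_0^\cdot (c_Yb_Y)(Z_t)dt$ is a local martingale.

**Remark 2.3.** In [3], property (2) is required for all locally bounded $p$-integrable $f$. Our lower bounds hold a fortiori for those smaller classes. We do not know whether our general upper bounds do. Section 7.2 shows that the discontinuity at $\varepsilon=0$ also occurs for the class of [3].

### 2.2 Trading with costs

Fix $\varepsilon>0$ and let $\mathbf e(s)=(1,e^{s_1},\dots,e^{s_d})$. A strategy is an adapted càdlàg process $H=(H^0,\dots,H^d)$ of finite variation, giving the numbers of units held, with $H_{0-}=(1,0,\dots,0)$. It is admissible if, almost surely under every model in the class considered,
$$dH^0_t\le\sum_{i=1}^de^{X^i_t}\big(e^{-\varepsilon}dH_t^{i,\downarrow}-e^{\varepsilon}dH_t^{i,\uparrow}\big),\qquad V^H_t:=\min_{\|s-X_t\|\le\varepsilon}H_t^\top\mathbf e(s)>0.\tag{3}$$
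Here $H^{i,\uparrow}$ and $H^{i,\downarrow}$ are cumulative purchases and sales, and $V^H$ is the liquidation value. Short sales and borrowing are allowed. As in [3], $g(H;\mathbb P)$ is the $\mathbb P$-essential infimum of $\liminf_{T\to\infty}T^{-1}\log V_T^H$. The supremum in (1) runs over admissible strategies.

## 3 Solving the problem with costs: a heuristic approach

Suppose that $c_Y$ and $b_Y$ depend only on $y$, and write
$$Lf=\tfrac12\operatorname{Tr}(c_Y\nabla_y^2f)+(c_Yb_Y)^\top\nabla_yf.$$

If $X$ stays within $\varepsilon$ of a process $S$, then trading $e^X$ with costs is no better than trading the shadow price $e^S$ for free. A strong drift can hold $X$ near $S$ whatever $c$ is. In effect, then, the adversary chooses the drift $\beta$ of $S$, its covariance $a$, and its covariation $\rho c_Y^{1/2}$ with $Y$, subject only to $a\succeq\rho\rho^\top$.

For later use we also let the factor run at a speed $\vartheta\ge0$, where real time corresponds to $\vartheta=1$. With $v=(\vartheta,\beta,a,\rho)$, the generator of $(S,Y)$ is
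$$\mathcal A^v\phi=\vartheta L\phi+\beta^\top\nabla_s\phi+\tfrac12\operatorname{Tr}(a\nabla_s^2\phi)+\operatorname{Tr}(\rho c_Y^{1/2}B_\phi^\top),\qquad B_\phi=(\partial_{s_i}\partial_{y_j}\phi)_{ij}.$$

Portfolio weights $w\in\mathbb R^d$ in the shadow market give log-wealth the drift $w^\top\beta+\frac12\operatorname{Tr}(aQ(w))$, where $Q(w)=\operatorname{diag}(w)-ww^\top$. Take $w=\nabla_s\phi$ and set $A_\phi=Q(\nabla_s\phi)-\nabla_s^2\phi$. Then
$$w^\top\beta+\tfrac12\operatorname{Tr}(aQ(w))-\mathcal A^v\phi=\tfrac12\operatorname{Tr}(aA_\phi)-\operatorname{Tr}(\rho c_Y^{1/2}B_\phi^\top)-\vartheta L\phi.\tag{4}$$
The term $\mathcal A^v\phi$ averages to zero in the long run. Since $a$ is unbounded, the investor needs $A_\phi\succeq0$. If $A_\phi\succ0$ and $\vartheta=1$, completing the square shows that the right side of (4) has minimum
$$G_\phi=-L\phi-\tfrac12\operatorname{Tr}\big(c_YB_\phi^\top A_\phi^{-1}B_\phi\big),\quad\text{attained at}\quad\rho=A_\phi^{-1}B_\phi c_Y^{1/2},\ \ a=\rho\rho^\top.\tag{5}$$
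Finally, the adversary places $S$ at the worst point within $\varepsilon$ of $X$. This suggests the formula in the introduction.

The minimizer in (5) also explains why the investor can earn $G_\phi$ despite the costs. Along $dS=A_\phi^{-1}B_\phi\,dY$, price moves and factor moves offset each other in her target holdings. Those holdings then have finite variation.

## 4 Rigorous problem formulation

### 4.1 Assumptions and generating functions

**Assumption 4.1** (Autonomous factor). The functions $c_Y$ and $b_Y$ depend only on $y$. The diffusion with generator $L$ does not explode from $D$, and the marginal $p_Y$ of $p$ is an invariant density for it.

By local ellipticity and connectedness, $p_Y$ is then the only invariant law, and the diffusion sampled at multiples of any fixed time is ergodic. All three pairs trading examples in [3] have an autonomous factor.

Let $\phi_0(s)=(s_1+\dots+s_d)/(d+1)$, which generates the equally weighted portfolio. Define
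$$\Phi=\{\phi=\phi_0+\psi:\ \psi\in C_c^\infty(F),\ A_\phi\succ0\text{ on }F\}.$$
For $\phi\in\Phi$, the function $G_\phi$ is continuous and compactly supported. For $\varepsilon\ge0$ put
$$\Lambda(\varepsilon)=\sup_{\phi\in\Phi}\int_F\min_{\|s-x\|\le\varepsilon}G_\phi(s,y)\,p(x,y)\,dx\,dy\in[0,\infty].\tag{6}$$
As a supremum of continuous nonincreasing functions, $\Lambda$ is nonincreasing and right-continuous.

### 4.2 The trading rule

For $\phi\in\Phi$ and nonzero holdings $h\in[0,\infty)^{d+1}$, let
$$\Psi(h,s,y)=\log(h^\top\mathbf e(s))-\phi(s,y).$$

**Lemma 4.2** (Implied price). *The weights $w_i=\partial_{s_i}\phi$ and $w_0=1-\sum_{i\ge1}w_i$ are positive. If $h\in(0,\infty)^{d+1}$, then $\Psi(h,\cdot,y)$ has exactly one critical point $\sigma(h,y)$, which is its minimizer. Both $\sigma$ and the minimum value $u(h,y)$ are smooth, and*
$$\nabla_y\sigma=A_\phi^{-1}B_\phi,\qquad\nabla_yu=-\nabla_y\phi,\qquad Lu=G_\phi,$$
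*where the right sides are evaluated at $(\sigma(h,y),y)$.*

To *rebalance* $h$ in the state $(x,y)$, measurably choose a minimizer $\bar s$ of $\Psi(h,\cdot,y)$ over the cube $\|s-x\|\le\varepsilon$, and move to
$$h_i'=h^\top\mathbf e(\bar s)\,w_i(\bar s,y)\,e^{-\bar s_i},\qquad i=0,\dots,d,\quad\bar s_0:=0.\tag{7}$$
For $\delta>0$, the strategy $H^{\phi,\delta}$ rebalances at time zero and whenever the implied log-price $S_t=\sigma(H_t,Y_t)$ reaches distance $\varepsilon+\delta$ from $X_t$. It makes no other trades.

## 5 Main results

Assumptions 2.1 and 4.1 are in force throughout this section, and $\varepsilon>0$.

**Proposition 5.1** (Master inequality). *For $\phi\in\Phi$ and $\delta>0$, the strategy $H=H^{\phi,\delta}$ is admissible and long-only, and it trades finitely often on bounded intervals. Under every $\mathbb P\in\mathcal P$ we have $\|S-X\|\le\varepsilon+\delta$ and*
$$\log V_T^H\ge\phi(Z_T)-\phi(S_0,Y_0)-\varepsilon+\int_0^TG_\phi(S_t,Y_t)\,dt-\int_0^T\nabla_y\phi(S_t,Y_t)^\top dN_t.\tag{8}$$

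**Theorem 5.2** (Main result). *We have $\lambda_{\mathcal P}(\varepsilon)=\Lambda(\varepsilon)$. There is a long-only strategy $H^*$, not depending on $c_X$ or $c_{XY}$, such that $g(H^*;\mathbb P)\ge\Lambda(\varepsilon)$ for all $\mathbb P\in\mathcal P$. Moreover, $\lambda_{\mathcal P}(\varepsilon)\to\Lambda(0)$ as $\varepsilon\downarrow0$.*

A single model supplies the upper bound against all strategies.

**Proposition 5.3** (Worst-case measure). *If $\Lambda(\varepsilon)<\infty$, there is $\mathbb P^\varepsilon\in\mathcal P$ under which every admissible $H$ satisfies*
$$\limsup_{T\to\infty}\frac1T\log V^H_T\le\Lambda(\varepsilon)\quad\text{a.s.}$$

Let $W_\infty$ be the $\infty$-Wasserstein distance for the maximum norm. Define
$$\varepsilon^*=\inf_\mu\operatorname*{ess\,sup}_{y\in D}W_\infty\big(p(\cdot\,|\,y),\mu\big)\in[0,\infty],$$
where $\mu$ ranges over probability measures on $\mathbb R^d$.

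**Corollary 5.4** (Critical spread). *We have $\lambda_{\mathcal P}(\varepsilon)>0$ if and only if $\varepsilon<\varepsilon^*$. Moreover, $\varepsilon^*>0$ if and only if $X$ and $Y$ are dependent under $p$.*

The last result shows that both the known factor drift and the positivity of prices are needed.

**Proposition 5.5** (Two cases without growth).

1. *We have $\lambda_\Pi(\varepsilon)=0$. This part does not need Assumption 4.1.*
2. *Suppose that $X\in\mathbb R^d$ is itself traded, at a cost $\varepsilon$ per unit and with positive liquidation value required. Then the robust growth rate over $\mathcal P$ is zero.*

## 6 Financial insights

**Two sources of growth.** A stable price with known volatility must revert, and the strategies of [12, 15] profit from this. However, all of that reversion may occur inside the spread. A known factor gives a different guarantee. When $Y$ moves, prices must move between the conditional laws $p(\cdot\,|\,y)$, over distances set by $p$ and at a pace set by $L$. By Corollary 5.4, this motion can be hidden inside the spread exactly when one law lies within $\varepsilon$ of almost all the conditional laws.

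**What must be estimated.** Neither the value nor $H^*$ uses $c_X$ or $c_{XY}$. The critical spread depends on $p$ alone. Short sales and leverage add nothing to the guarantee.

**The form of the strategy.** The function $e^{u(h,y)}$ is concave and homogeneous in the holdings, and $H^{\phi,\delta}$ only makes trades that do not decrease it. The strategy thus acts like a constant function market maker [1] whose trading function is steered by the factor. The optimal $H^*$ splits capital among such rules and gradually moves some of it into cash.

**Factors with feedback.** The proof of the lower bound does not use autonomy, provided $L$ and $c_Y$ in $G_\phi(s,y)$ are evaluated at $(x,y)$. At $\varepsilon=0$, the choice $\phi=\phi_0+t\psi$ gives $\int G_\phi p=-t\int(L\psi)p+O(t^2)$. Hence robust growth is positive for small costs whenever $\int(L\psi)p\ne0$ for some $\psi\in C_c^\infty(F)$. We claim no matching upper bound in this case.

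## 7 Examples

### 7.1 Critical spreads

For $d=1$, the distance $W_\infty$ is the uniform distance between quantile functions. Let $\chi(r,y)$ be the $r$-quantile of $p(\cdot\,|\,y)$. Taking for $\mu$ the law with the midrange quantiles gives
$$2\varepsilon^*=\sup_{0<r<1}\Big(\operatorname*{ess\,sup}_y\chi(r,y)-\operatorname*{ess\,inf}_y\chi(r,y)\Big).$$
If $X=k(Y)+R$ under $p$, with $R$ independent of $Y$, growth is therefore positive exactly when the log-spread $2\varepsilon$ is below the essential oscillation of $k$.

For a correlated Gaussian $p$ we get $\varepsilon^*=\infty$. The same holds for the stochastic volatility inputs of [3], read in log-prices, where $p(\cdot\,|\,y)=\mathcal N(0,y)$. In that case the factor yields growth at every cost level even though it does not affect the conditional mean of $X$.

### 7.2 Pairs trading

Let $X$ be the log-ratio of two prices, with the second asset as numeraire. We use the Central Tendency Ornstein–Uhlenbeck inputs of [3]:
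$$c=\operatorname{diag}(0.04,\,0.0225),\qquad dY=-\kappa Y\,dt+\sqrt{c_Y}\,dW^Y,\quad\kappa=\tfrac12,$$
$$p=\mathcal N(0,\Sigma),\qquad\Sigma_X=0.035,\quad\Sigma_{XY}=0.015,\quad\Sigma_Y=0.0225.$$
The frictionless worst case of [3] gives $X$ the drift $Y-X$. The frictionless robust rate for trading $e^X$ is thus $\mathbb E[(Y-X)^2]/(2c_X)+c_X/8\approx0.349$. We show that
$$0.0030<\lim_{\varepsilon\downarrow0}\lambda_{\mathcal P}(\varepsilon)<0.0035.$$

*Lower bound.* Fix $b>0$. Move fully into the risky asset when $X+\varepsilon\le bY$, and fully out of it when $X-\varepsilon\ge bY$. Trades do not decrease $\log(H^0+H^1e^{bY})$. Between trades this quantity changes by $b\,dY$ while invested and is constant otherwise.

Since $Y$ is an Ornstein–Uhlenbeck process, $|Y|$ is uniformly integrable under the occupation measures. With the gradual liquidation of Appendix A.2, property (2) therefore guarantees the rate
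$$\kappa b\,\mathbb E_p\big[Y^-\mathbf 1_{\{X-bY<-\varepsilon\}}-Y^+\mathbf 1_{\{X-bY<\varepsilon\}}\big]\ \xrightarrow[\varepsilon\downarrow0]{}\ \frac{\kappa b\operatorname{Cov}(Y,X-bY)}{\sqrt{2\pi\operatorname{Var}(X-bY)}}.$$
For $b=1/3$ the limit exceeds $0.0030$.

*Upper bound.* Let $dS=-\alpha S\,dt+\gamma\,dW^Y$, with $\alpha=(6-\sqrt{35})\kappa$ and $\gamma=\sqrt{2\alpha\Sigma_X}$. The stationary correlation of $S$ and $Y$ is $2\sqrt{\alpha\kappa}/(\alpha+\kappa)=\sqrt{2/7}$, so their stationary law is $p$. Integrate (4) against $p$, and use (5) and $0<w<1$. This gives
$$\Lambda(0)\le\mathbb E[(-\alpha S)^+]+\gamma^2/8=\alpha\big(\sqrt{\Sigma_X/2\pi}+\Sigma_X/4\big)<0.0035.$$

*The class of [3].* The drop is not caused by our weaker form of ergodicity. For small $\eta>0$, perturb $\alpha$ and $\gamma$ so that $(S,Y)$ has stationary covariance $\Sigma^\eta=\Sigma-\operatorname{diag}(\eta,0)$. Put $X=S+R$, where $W^X$ is an independent Brownian motion and
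$$dR=\Big(-\frac{c_X+\gamma^2}{2\eta}R+(\gamma^2,\gamma\sqrt{c_Y})(\Sigma^\eta)^{-1}\binom SY\Big)dt+\sqrt{c_X}\,dW^X-\gamma\,dW^Y.$$
By the Lyapunov equation, in stationarity $R\sim\mathcal N(0,\eta)$ is independent of $(S,Y)$. Thus $(X,Y)$ is stationary and ergodic with the prescribed inputs, and its law belongs to the class of [3].

Choose a smooth $f$ with $|f(r)-r|\le\varepsilon$, with $f(r)=0$ for $|r|\le\varepsilon/2$, and with $f(r)=r$ for $|r|\ge\varepsilon$. Apply Lemma A.1 to $S+f(R)$. Its variance rate is bounded below uniformly for small $\eta$. Its coefficients differ from those of $S$ only when $|R|>\varepsilon/2$, an event of probability at most $2e^{-\varepsilon^2/(8\eta)}$, and their moments grow polynomially in $1/\eta$. Letting $\eta\downarrow0$ bounds the robust rate over the class of [3], for every $\varepsilon>0$, by
$$\frac{\mathbb E[(\gamma^2/2-\alpha S)^2]}{2\gamma^2}=\frac{\alpha(1+\Sigma_X)}4<0.011.$$

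## 8 Conclusion

For positive prices, an autonomous factor and weak ergodicity, formula (6) gives the robust growth rate at every positive cost. Only growth forced by the factor's motion survives, and it does so up to an explicit critical spread. Two questions remain open: whether (6) is exact under the stronger ergodic condition of [3], and whether its analogue is exact when prices feed back into the factor.

## Appendix A. Proofs

### A.1 Proofs of Lemma 4.2 and Proposition 5.1

**Proof of Lemma 4.2.** Fix $y$ and put $\Gamma(\xi)=e^{\phi(\log\xi,y)}$ for $\xi\in(0,\infty)^d$. Its Hessian has entries $-\Gamma\,(A_\phi)_{ij}/(\xi_i\xi_j)$, so $\Gamma$ is strictly concave.

The tangent plane at $\xi$ is $\xi'\mapsto\Gamma(\xi)(w_0+\sum_iw_i\xi_i'/\xi_i)$. It dominates $\Gamma>0$ on the orthant, so all weights are nonnegative everywhere. They are positive because $\partial_i\Gamma$ is strictly decreasing in $\xi_i$, and $\Gamma(t\xi)-t\xi^\top\nabla\Gamma(t\xi)$ is strictly increasing in $t$.

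For positive $h$, the function $\Psi(h,\cdot,y)$ is coercive, since $\phi-\phi_0$ is bounded. At a critical point, a multiple of $h^\top(1,\xi)$ is tangent to $\Gamma$. Hence any critical point is the unique global minimizer.

The Hessian of $\Psi$ in $s$ at this point is $A_\phi$. The implicit function theorem gives smoothness and $\nabla_y\sigma=A_\phi^{-1}B_\phi$. It follows that $\nabla_yu=-\nabla_y\phi$ and $\nabla_y^2u=-\nabla_y^2\phi-B_\phi^\top A_\phi^{-1}B_\phi$. Therefore $Lu=G_\phi$. $\square$

**Proof of Proposition 5.1.** In (7), the difference $h_i'-h_i$ has the sign of $-\partial_{s_i}\Psi(h,\bar s,y)$. Since $\bar s$ minimizes over the cube, buying asset $i$ forces $\bar s_i=x_i+\varepsilon$, and selling it forces $\bar s_i=x_i-\varepsilon$. Also $(h'-h)^\top\mathbf e(\bar s)=0$. The trade therefore satisfies the budget condition in (3) with equality.

By Lemma 4.2, $h'$ is positive and $\sigma(h',y)=\bar s$. Hence $u(h',y)=\Psi(h,\bar s,y)$. At time zero this equals $-\phi(S_0,Y_0)$. At later trades it is at least $u(h,y)$.

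The derivative $\nabla_y\sigma$ is bounded uniformly in $h$, and $S-X$ moves by at least $\delta$ between trades. By continuity of $Z$, trading times cannot accumulate.

Between trades, Itô's formula gives
$$du(H,Y)=G_\phi(S,Y)\,dt-\nabla_y\phi(S,Y)^\top dN.$$
Finally,
$$\log V_T^H\ge\log(H_T^\top\mathbf e(X_T))-\varepsilon\ge u(H_T,Y_T)+\phi(Z_T)-\varepsilon,$$
and (8) follows. $\square$

### A.2 Proof of Theorem 5.2

Choose $\phi_j\in\Phi$ and $\delta_j>0$ such that
$$\lambda_j:=\int_F\min_{\|s-x\|\le\varepsilon+\delta_j}G_{\phi_j}(s,y)\,p(x,y)\,dx\,dy\longrightarrow\Lambda(\varepsilon).$$
Let $V^j$ be the liquidation value of $H^{\phi_j,\delta_j}$.

Fix a closed ball $F_0\subset F$ and set $T_n=\inf\{t\ge n:Z_t\in F_0\}$. Applying (2) to a nonzero continuous $f\ge0$ supported in $F_0$ shows that $T_n/n\to1$. The martingale in (8) has quadratic variation $O(T)$, so it is $o(T)$. Also $\phi_j(Z_{T_n})$ is bounded in $n$. Hence, under every $\mathbb P\in\mathcal P$,
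$$\liminf_nT_n^{-1}\log V^j_{T_n}\ge\lambda_j\quad\text{a.s.}$$

We now lock in gains by mixing stopped strategies, as in [6]. For all $j,n\ge1$, invest the amount $2^{-j}/(n(n+1))$ in $H^{\phi_j,\delta_j}$ and liquidate that account at $T_n$. Let $H^*$ be the sum of these accounts.

This sum converges in variation on bounded intervals. Indeed, split $[0,T]$ into finitely many intervals, on each of which $\|X_t-s\|\le\varepsilon/2$ for a fixed $s$. On such an interval, (3) gives
$$d(H^\top\mathbf e(s))\le-(1-e^{-\varepsilon/2})\sum_{i\ge1}e^{s_i}|dH^i|.$$
By induction over the intervals, the holdings and variation of a long-only strategy are bounded by a constant depending only on the path.

Thus $H^*$ is admissible, and $V_T^{H^*}\ge2^{-j}V^j_{T_n}/(n(n+1))$ for $T\ge T_n$. Since $T_{n+1}/T_n\to1$, we get $g(H^*;\mathbb P)\ge\lambda_j$ for every $j$. The opposite bound is Proposition 5.3, proved next. The limit as $\varepsilon\downarrow0$ follows from right-continuity of $\Lambda$. $\square$

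### A.3 Proof of Proposition 5.3

We first collect four tools. We then solve a dual linear program, turn its solution into a process, and assemble the model.

#### Four tools

For $\beta\in\mathbb R^d$ and $a\succeq0$, let
$$\ell(\beta,a)=\sup_{w\in\mathbb R^d}\big\{w^\top\beta+\tfrac12\operatorname{Tr}(aQ(w))\big\}\in[0,\infty].$$
This function is lower semicontinuous, convex and positively homogeneous, hence subadditive. If $S$ has drift $\beta_t$ and covariance $a_t$, we call $K_T(S)=\int_0^T\ell(\beta_t,a_t)dt$ its *cost*. We write $\operatorname{dg}a$ for the vector of diagonal entries of $a$.

**Lemma A.1** (Shadow prices). *On any filtered space carrying $Z$, let $S$ be a continuous Itô process with $\|S-X\|\le\varepsilon$ and finite cost on bounded intervals. Then every admissible $H$ satisfies*
$$\limsup_TT^{-1}\log V_T^H\le\limsup_TT^{-1}K_T(S)\quad\text{a.s.}$$

**Proof.** Where $\ell$ is finite, there is a measurable solution $w$ of $aw=\beta+\frac12\operatorname{dg}a$, and $\ell=\frac12w^\top aw$. Let $S^c$ be the martingale part of $S$, and put $M=\exp(-\int w^\top dS^c-K(S))$. By Itô's formula, $M\mathbf e(S)$ is a local martingale.

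Condition (3) gives $\mathbf e(S)^\top dH\le0$. So $MH^\top\mathbf e(S)$ is a positive supermartingale dominating $MV^H$, and it is almost surely bounded. Finally, $\int w^\top dS^c$ has quadratic variation $2K(S)$, so $-\log M_T=(1+o(1))K_T(S)+O(1)$. $\square$

**Lemma A.2** (Tracking). *Let $\bar\xi$ be a continuous adapted process in an open set $O\subset\mathbb R^n$. Let $\eta>0$ be continuous and adapted, with the closed cube of radius $\eta_t$ around $\bar\xi_t$ contained in $O$. Let $W$ be a Brownian motion and $\varsigma(t,\omega,\xi)$ a progressive coefficient that is locally bounded and locally Lipschitz in $\xi\in O$, up to localization in time. Then there is a continuous semimartingale $\xi$ with martingale part $\int\varsigma(t,\xi_t)dW_t$ and $\|\xi-\bar\xi\|\le\eta$.*

**Proof.** The Skorokhod map between two continuous barriers that never touch is non-anticipative and Lipschitz in the supremum norm. It adds a continuous path of locally finite variation [4]. Apply it in each coordinate, with barriers $\bar\xi^i\pm\eta$, to $\bar\xi_0+\int\varsigma(t,\xi_t)dW_t$. After localization, Picard iteration yields a fixed point. It cannot explode because it stays in the tube. $\square$

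**Lemma A.3** (Removing jumps). *Let $\bar S$ be an Itô process plus adapted jumps $J_k$ at deterministic times $t_k\uparrow\infty$, with $\sum_{t_k\le T}|J_k|=o(T)$ a.s. On an extension there is a continuous Itô process $S$ such that, almost surely,*
$$\operatorname{Leb}\{t\le T:S_t\ne\bar S_t\}=o(T),\qquad K_T(S)\le K_T(\bar S)+o(T).$$
*Here $K(\bar S)$ is the cost of the Itô part of $\bar S$.*

**Proof.** Set $S=\bar S+\Delta$, where $\Delta_0=0$ and $\Delta$ jumps by $-J_k$ at $t_k$. Between jumps, let $d\Delta^i=-\operatorname{sgn}(\Delta^i)dt+dW^i$, with new independent Brownian motions, and absorb $\Delta^i$ at zero.

Let $\tau^i_T$ be the time up to $T$ during which $\Delta^i\ne0$. Then
$$0\le|\Delta^i_T|\le\sum_{t_k\le T}|J_k|-\tau_T^i+M^i_T,$$
where $M^i$ is a martingale with $[M^i]_T\le T$. Hence $\tau^i_T=o(T)$. Each active coordinate adds at most $\frac12(1+\frac12)^2$ to the cost rate, by subadditivity of $\ell$. $\square$

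A *block* of length $\tau$ is a continuous finite-dimensional process on $[0,\tau]$ with a component $Y$ that is an $L$-diffusion in the block's filtration and has $Y_0\sim p_Y$. We concatenate blocks by drawing each from its conditional law given that $Y_0$ equals the current factor value. This preserves the law and martingale properties of each block, and the concatenated $Y$ is an $L$-diffusion.

**Lemma A.4** (Gluing). *For each $j\ge1$, take a block of length $\tau_j$ with integrable functionals $R_1^j,R_2^j,\dots$. Suppose that $\limsup_j\mathbb E[R_i^j]/\tau_j\le m_i\in\mathbb R$ for all $i$. One can concatenate finitely many copies of block 1, then of block 2, and so on, such that the endpoints satisfy $t_n\to\infty$ and $t_{n+1}/t_n\to1$, and*
$$\limsup_n\frac1{t_n}\sum_{k\le n}R_{i,k}\le m_i\quad\text{a.s. for all }i.$$
*Here $R_{i,k}$ is the $i$-th functional of the $k$-th block used.*

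**Proof.** Copies of block $j$ form a stationary Markov chain whose transitions depend only on the terminal factor value. It is ergodic because the sampled factor is. By Birkhoff's theorem there is $b_j\ge0$ such that, with probability at least $1-2^{-j}$, this chain satisfies
$$\sum_{k\le n}R_{i,k}\le b_j+n\big(\mathbb E[R_i^j]+\tau_j/j\big)\quad\text{for all }n\text{ and all }i\le j.$$
Use block $j$ for a total time of at least $j(1+b_{j+1}+\tau_{j+1})$. Each stage starts with $Y\sim p_Y$. By Borel–Cantelli, the displayed bounds hold in all but finitely many stages. The constants $b_j$ of the stages begun by time $t$ sum to $o(t)$, so adding the bounds proves the claim. $\square$

#### The dual linear program

Let $\mathcal Q_\varepsilon$ be the set of laws of $(S,Y)$, where $(X,Y)\sim p$ and $\|S-X\|\le\varepsilon$. It is convex and weakly compact.

Let $\mathcal C$ be the convex cone of controls $v=(\vartheta,\beta,a,\rho)$ with
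$$\begin{pmatrix}a&\rho\\\rho^\top&\vartheta I\end{pmatrix}\succeq0.$$
Its section $\mathcal C_1=\{v\in\mathcal C:\vartheta+|\beta|+\operatorname{Tr}a=1\}$ is compact. Controls with $\vartheta=0$ represent instantaneous price moves.

Put $\bar\ell=\ell-\beta^\top\nabla\phi_0$. The matrix $Q(w)$ is uniformly positive definite for $w$ in a ball around $\nabla\phi_0$. Restricting the supremum in $\ell$ to this ball gives $k_0>0$ with
$$\bar\ell\ge k_0(|\beta|+\operatorname{Tr}a).\tag{9}$$

Let $\mathcal M$ be the convex set of finite measures $\nu$ on $F\times\mathcal C_1$ for which the $F$-marginal of $\vartheta\nu$ lies in $\mathcal Q_\varepsilon$.

**Lemma A.5** (Duality). *If $\varepsilon\ge0$ and $\Lambda:=\Lambda(\varepsilon)<\infty$, there is $\nu\in\mathcal M$ with*
$$\int\bar\ell\,d\nu\le\Lambda\qquad\text{and}\qquad\int\mathcal A^v\psi\,d\nu=0\quad\text{for all }\psi\in C_c^\infty(F).$$

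**Proof.** Set $J(\nu,\psi)=\int(\bar\ell-\mathcal A^v\psi)d\nu$. We first show that
$$\inf_{\nu\in\mathcal M}J(\nu,\psi)\le\Lambda\quad\text{for every }\psi.\tag{10}$$
Let $\phi=\phi_0+\psi$. If $\beta=a\nabla_s\phi-\frac12\operatorname{dg}a$, the supremum defining $\ell$ is attained at $w=\nabla_s\phi$. For this choice of $\beta$, the integrand $\bar\ell-\mathcal A^v\psi=\ell-\mathcal A^v\phi$ equals the right side of (4). There are three cases.

- Suppose $A_\phi$ has a negative eigenvalue at some point. Start from $p\otimes\delta_{(1,0,0,0)}$. Add a large mass at that point, with $\vartheta=0$, $\rho=0$ and $\operatorname{Tr}(aA_\phi)<0$. This makes $J$ arbitrarily negative.
- Suppose $\phi\in\Phi$. Let $q\in\mathcal Q_\varepsilon$ be the image of $p$ under a measurable minimizer in (6). Use the bounded control (5) with $\vartheta=1$. Normalize it into $\mathcal C_1$ and weight $q$ by the normalizing factor. By homogeneity, $J=\int G_\phi\,dq\le\Lambda$.
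- Suppose $A_\phi\succeq0$ everywhere. Since $Q$ is concave, $\phi_0+t\psi\in\Phi$ for $0<t<1$. Since $\bar\ell\ge0$, we have $tJ(\nu,\psi)\le J(\nu,t\psi)$. Apply the previous case and let $t\uparrow1$.

This proves (10).

Now take $\psi_0=0,\psi_1,\dots,\psi_n$ and $\eta\in(0,1)$. The vectors $(J(\nu,\psi_i))_{i\le n}$ with $J(\nu,0)<\infty$ form a convex set. If it missed $(-\infty,\Lambda+\eta)^{n+1}$, separation would give a convex combination $\psi$ of the $\psi_i$ with $\inf_\nu J(\nu,\psi)\ge\Lambda+\eta$. This contradicts (10). Hence the sets $\{J(\cdot,\psi)\le\Lambda+\eta\}$ have the finite intersection property.

These sets are vaguely closed in $\mathcal M$, because $\bar\ell$ is nonnegative and lower semicontinuous and $\mathcal A^v\psi$ is continuous with compact support. For $\psi=0$ they are vaguely compact, since (9) bounds the total mass by $1+(\Lambda+1)/k_0$ and $\mathcal Q_\varepsilon$ is compact. So some $\nu$ satisfies $J(\nu,\psi)\le\Lambda$ for all $\psi$. Scaling $\psi$ by arbitrary real numbers gives both conclusions. $\square$

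#### From the measure to a process

We use the following case of a theorem of Kurtz and Stockbridge ([16, Theorem 2.2]; see also [17]). Let $U$ be a compact metric space. Let $\psi\mapsto\mathcal A^v\psi$ be linear from $C_c^\infty(F)$ to $C_c(F\times U)$ and satisfy the positive maximum principle for each $v\in U$. Suppose a probability measure $\nu_0(dz)k(z,dv)$ integrates every $\mathcal A^v\psi$ to zero. Then there is a stationary process $\zeta$ with marginal $\nu_0$ that solves the martingale problem for $\int\mathcal A^v\psi(z)\,k(z,dv)$.

**Lemma A.6** (Blocks). *Let $\nu$ be as in Lemma A.5, and let $q$ be the $F$-marginal of $\vartheta\nu$. For every $T>0$ there are blocks of length $T$, containing an Itô process $S$ and its characteristics, with*
$$\mathbb E[K_T(S)]\le T\Lambda,\qquad\mathbb E\big[|S_0|+|S_T|\big]\le1+2\int|s|\,dq,$$
*and with $T^{-1}\int_0^T\operatorname{Law}(S_t,Y_t)\,dt$ arbitrarily close to $q$ in the weak topology.*

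**Proof.** *Step 1: a stationary process.* Let $|\nu|$ be the total mass, and apply the theorem to $\nu/|\nu|$. As $\mathcal A^v$ is linear in $v$, we obtain a stationary process $\zeta_r=(S_r,Y_r)$ controlled by the bounded feedback $\int v\,k(\zeta_r,dv)\in\mathcal C$.

Until it leaves every compact set, $\zeta$ is a continuous Itô process. With the clock $C_r=\int_0^r\vartheta_{r'}dr'\le r$, it satisfies
$$dY=(c_Yb_Y)(Y)\,dC+c_Y^{1/2}(Y)\,d\widetilde W,\qquad[\widetilde W]=C\,I,$$
for a continuous local martingale $\widetilde W$. Thus $Y$ is a slowed-down $L$-diffusion, and $S$ has bounded coefficients. Neither explodes.

*Step 2: passing to the factor's clock.* Extend $\zeta$ to a stationary process indexed by $\mathbb R$. Let $\Omega_+$ be the event that the conditional mean of $\vartheta_0$, given the invariant $\sigma$-field, is positive. On $\Omega_+$ the clock diverges in both time directions, and off $\Omega_+$ it vanishes.

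Define the probability $\mathbb P^0=|\nu|\vartheta_0\,\mathbb P$. It is carried by $\Omega_+$, preserves the dynamics after time zero, and gives $\zeta_0$ the law $q$. For Borel $f\ge0$ and $I\subset[0,\infty)$, stationarity gives
$$\begin{aligned}\mathbb E^0\int_0^\infty\mathbf 1_I(C_r)f(\zeta_r)\,dr&=|\nu|\,\mathbb E\Big[f(\zeta_0)\int_0^\infty\vartheta_{-r}\mathbf 1_I\Big(\int_{-r}^0\vartheta_{r'}dr'\Big)dr\Big]\\&=\operatorname{Leb}(I)\,|\nu|\,\mathbb E[f(\zeta_0)\mathbf 1_{\Omega_+}].\end{aligned}\tag{11}$$
Put $r_t=\inf\{r:C_r>t\}$. We draw three consequences under $\mathbb P^0$.

- Taking $f=1$ shows that $\mathbb E^0r_T<\infty$, and that $r_t=r_{t-}$ a.s. for each fixed $t>0$.
- Taking $f=\vartheta f'$, with $f'$ bounded and continuous, shows that $\zeta_{r_t}\sim q$ for almost every $t$. By right-continuity this holds for every $t$.
- Taking for $f$ the value of $\bar\ell$ at the feedback control, Jensen's inequality gives $\mathbb E^0\int_0^{r_T}\bar\ell\,dr\le T\Lambda$.

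Optional stopping yields $\mathbb E^0\int_0^{r_T}\beta\,dr=\mathbb E^0[S_{r_T}-S_0]=0$. Hence $\mathbb E^0\int_0^{r_T}\ell\,dr\le T\Lambda$.

*Step 3: making the clock strictly increasing.* For $\eta>0$, let $C^\eta_r=C_r+\eta r$ and $\widetilde W^\eta=\widetilde W+\sqrt\eta\,W'$, with $W'$ an independent Brownian motion. Let $Y^\eta$ solve the equation of Step 1 driven by $(C^\eta,\widetilde W^\eta)$, starting from $Y_0$. Let $r^\eta$ be the inverse of $C^\eta$.

By Lévy's characterization, $Y^\eta_{r^\eta_t}$ is an $L$-diffusion in the time-changed filtration. The process $S_{r^\eta_t}$ is a continuous Itô process. By homogeneity of $\ell$, and since $r_T^\eta\le r_T$, its expected cost on $[0,T]$ is at most $T\Lambda$.

As $\eta\downarrow0$, we have $r_t^\eta\uparrow r_{t-}$. Also $Y^\eta\to Y$ locally uniformly in probability, by localization and Gronwall's inequality. Therefore $(S_{r_t^\eta},Y^\eta_{r_t^\eta})\to\zeta_{r_t}$ in probability for each $t>0$. The variable $\sup_{r\le r_T}|S_r|$ is integrable, because the coefficients are bounded and $\mathbb E^0r_T<\infty$. Dominated convergence gives the remaining claims for small $\eta$. $\square$

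**Proof of Proposition 5.3.** Since $q\in\mathcal Q_\varepsilon$, there is a Borel map $o:F\times[0,1]\to[-\varepsilon,\varepsilon]^d$ such that
$$(S+o(S,Y,U),Y)\sim p\quad\text{when}\quad(S,Y,U)\sim q\otimes\operatorname{Leb}.$$
Approximate $o$ in measure by continuous maps $o_j$ with $\sup\|o_j\|<\varepsilon$. Fix a uniformly dense sequence $(f_i)$ in $C_c(F)$.

By Lemma A.6 we can choose blocks of length $j$, each supplied with an independent uniform variable $U$, such that for every $i$
$$\frac1j\,\mathbb E\int_0^jf_i\big(S_t+o_j(S_t,Y_t,U),Y_t\big)\,dt\longrightarrow\int_Ff_ip.$$
Apply Lemma A.4 to these integrals, their negatives, the cost $K_j(S)$, and $|S_0|+|S_j|$. The concatenated shadow process $\bar S$ has jumps of total size $o(T)$ and satisfies $\limsup_TK_T(\bar S)/T\le\Lambda(\varepsilon)$.

Lemma A.3 gives a continuous $S$ with the same cost bound. It agrees with $\bar S$ outside a set of times of density zero.

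On each block of length $j$, put $O_t=o_j(\bar S_t,Y_t,U)$. During the first unit of time of the block, interpolate convexly from the previous value, so that $O$ is continuous and adapted. These times also have density zero. Hence $(S+O,Y)$ satisfies (2). Moreover, $\|O_t\|\le\varepsilon-\eta_t$ for a deterministic continuous $\eta_t>0$ with $\eta_t\to0$.

Let $W''$ be an independent Brownian motion. Lemma A.2 gives a process $X$ with $\|X-S-O\|\le\eta$ and martingale part
$$\int\big(c_{XY}c_Y^{-1}\big)(X,Y)\,dN+\int\big(c_X-c_{XY}c_Y^{-1}c_{YX}\big)^{1/2}(X,Y)\,dW''.\tag{12}$$
Then $Z=(X,Y)$ has covariance $c(Z)$ and satisfies (2). In its own filtration, $Z$ remains a semimartingale by Stricker's theorem, and the continuous process $N$ remains a local martingale. So the law $\mathbb P^\varepsilon$ of $Z$ belongs to $\mathcal P$. Since $\|X-S\|\le\varepsilon$, Lemma A.1 completes the proof. $\square$

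### A.4 Proofs of Corollary 5.4 and Proposition 5.5

**Proof of Corollary 5.4.** We claim that, for $\varepsilon\ge0$, we have $\Lambda(\varepsilon)=0$ if and only if $\mathcal Q_\varepsilon$ contains a product $\mu\otimes p_Y$.

If it does, then for every $\phi\in\Phi$ the integral in (6) is at most
$$\int G_\phi\,d(\mu\otimes p_Y)\le-\int L\phi\,d(\mu\otimes p_Y)=0.$$

Conversely, let $\Lambda(\varepsilon)=0$. By (9), the measure of Lemma A.5 is carried by the control $(1,0,0,0)$. In the stationary process from Step 1 of Lemma A.6, $S$ is then constant and $Y$ is an $L$-diffusion. Conditionally on $S$, the factor is stationary, so its law is $p_Y$. Thus $q$ is a product.

By disintegration and measurable selection of couplings, $\mu\otimes p_Y\in\mathcal Q_\varepsilon$ exactly when $W_\infty(p(\cdot\,|\,y),\mu)\le\varepsilon$ for almost every $y$. So $\Lambda$ is positive below $\varepsilon^*$ and zero above it. If $\varepsilon^*<\infty$, right-continuity gives $\Lambda(\varepsilon^*)=0$. The last assertion follows from the claim at $\varepsilon=0$, because $\mathcal Q_0=\{p\}$. $\square$

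**Proof of Proposition 5.5.** Holding cash gives growth zero, so only the upper bounds need proof.

(1) Draw $(x_k,y_k)$ independently from $p$, and hold the $k$-th value on the $k$-th of consecutive intervals of lengths $1,2,3,\dots$. By the strong law, this path satisfies (2), and the jumps of its first component sum to $O(\sqrt T)$.

Lemma A.3 replaces the first component by a continuous $S$ with $K_T(S)=o(T)$. Make the second component continuous by following a polygonal path in $D$ during the first unit of each interval, and call the result $\bar Y$.

Apply Lemma A.2 to $(S,\bar Y)$ with $\varsigma=c^{1/2}$ and
$$\eta_t=\min\big\{\varepsilon,\ (1+t)^{-1},\ \tfrac12\operatorname{dist}(\bar Y_t,\partial D)\big\},$$
where the distance is taken in the maximum norm. The resulting law lies in $\Pi$, and Lemma A.1 bounds every growth rate under it by zero.

(2) Use blocks of length $1/j$, consisting of an $L$-diffusion $Y$ and a constant $x\sim p(\cdot\,|\,Y_0)$. Their mean occupation measures tend to $p$. By Lemma A.4, some concatenation satisfies (2).

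During the first fraction $1/j$ of each block, move each coordinate from the old value of $x$ to the new one. To do so, run an independent Brownian motion until it hits the target, compressing its time axis $[0,\infty)$ into that interval. This produces a continuous local martingale $S$ such that $(S,Y)$ satisfies (2).

Track $S$ within $\min\{\varepsilon,(1+t)^{-1}\}$ by a process $X$ with martingale part (12). The law of $(X,Y)$ lies in $\mathcal P$, which in particular shows that $\mathcal P$ is nonempty. For any admissible strategy, $H^0+\sum_iH^iS^i$ is a positive supermartingale that dominates the liquidation value. The liquidation value is therefore almost surely bounded. $\square$
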